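# The Threshold for Estimating a Smooth Spatial Loading Function in a Weak Spatio-temporal Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factor models describe a multivariate spatio-temporal process through smooth spatial loading functions. We determine how weak a factor can be before its loading function cannot be estimated. Our setting has one spatial and one variable factor, independent Gaussian nuggets with known location-dependent variance, and a $\kappa$-smooth loading function. There are $p$ variables, $T$ time points and a regular grid of $n\ge m^{1/(3\kappa+1)}$ locations, where $m=\min(p,T)$ is large. The variable loading and the factor path are unknown parameters. In terms of the total signal-to-noise ratio $\lambda^2$, the threshold is
$$\lambda^2=\sqrt{pT}\,\{1+\Theta(m^{-\kappa/(3\kappa+1)})\}.$$
Below it the minimax risk is bounded away from zero. Just above it the risk is already of order $m^{-\kappa/(3\kappa+1)}$. The transition is thus abrupt, and it lies outside the $m^{-1/3}$ critical window of spiked random matrices, at a distance set by the smoothness. We also obtain the minimax rate at every larger signal strength, with no logarithmic gap and no restriction on $p/T$. The optimal estimator near the threshold uses an exhaustive search. When $\lambda^2/\sqrt{pT}$ exceeds one by a fixed amount, a polynomial-time estimator attains the same rate.

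## 1 Introduction

Monitoring networks record many variables at many locations over time. A common source of variation in such data has a spatial pattern, a profile across variables and a path in time. The spatial pattern is usually smooth, while the other two are high-dimensional and have little structure. When the source is weak, the cost of not knowing these two decides whether the pattern can be recovered.

Chen, Yao and Chen (2017) model such data by a matrix factor model whose spatial loadings are Hölder functions; see also Chen, Yun, Chen and Yao (2020). The squared norms of the spatial and variable loadings have orders $n^{1-\delta}$ and $p^{1-\gamma}$. Their estimator of the spatial loading space has error $O_p(n^\delta p^\gamma T^{-1/2})$, so their guarantee requires $T\gg n^{2\delta}p^{2\gamma}$. They give no lower bound.

Later work on tensors uses smoothness more directly. Han, Shi and Zhang (2021) give error bounds for a power iteration with one functional mode. Chen, Xia, Cai and Fan (2020) project onto a sieve before iterating. With $J$ basis functions in the spatial mode, their signal condition reads $\lambda^2\gtrsim\sqrt{JpT}$, and $J$ must diverge for consistency. Without smoothness, minimax rates at large signal strength are known from Zhang and Xia (2018). None of these results locates the boundary of consistent estimation of a smooth loading.

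In this paper we locate that boundary for the Gaussian model with one spatial and one variable factor. We find its leading constant, the order of its second term and the minimax rate above it. In the parametrization above, the necessary and sufficient order of $T$ is $n^{2\delta-2}p^{2\gamma-1}$. For this model, the requirement of Chen, Yao and Chen can therefore be relaxed by a factor of order $n^2p$, and no further.

The leading term $\sqrt{pT}$ is the transition point of a single spiked matrix (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012; Feldman, 2021). The second term comes from the following balance. At $\lambda^2=(1+\epsilon)\sqrt{pT}$, a weighted average over locations is supercritical only if the weights are within about $\sqrt\epsilon$ of the true loading. The correct average carries about $m\epsilon^3$ units of information. The Hölder class has entropy $\epsilon^{-1/\kappa}$ at resolution $\sqrt\epsilon$. These two quantities agree at $\epsilon=m^{-\kappa/(3\kappa+1)}$.

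For a single matrix, likelihood ratios and the related free energies were studied by Onatski, Moreira and Hallin (2013), Baik and Lee (2017) and, near criticality, Collins-Woodfin and Le (2023). Discontinuous transitions are known for symmetric and sparse tensors (Jagannath, Lopatto and Miolane, 2018; Niles-Weed and Zadik, 2020). Barbier, Macris and Miolane (2017) and Seddik, Guillaud and Couillet (2021) treat asymmetric tensors with proportional dimensions, and the latter recover the matrix transition as a degenerate case. Such first-order limits do not resolve the transition studied here, which involves information of order $m^{1/(3\kappa+1)}=o(m)$.

Our proofs borrow the bidiagonal matrix model (Dumitriu and Edelman, 2002; Bloemendal and Virág, 2013) and the small-deviation method of Ledoux and Rider (2010). They also use a conditional second moment, as in Perry, Wein and Bandeira (2016), and estimation over a net, as in Birgé (1983).

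Section 2 sets out the model and Section 3 the estimators. Section 4 states the results, including a threshold for loadings without smoothness. Proofs are in the Appendix.

## 2 The Model

At locations $s_1,\dots,s_n\in\mathcal S=[0,1]^2$ and times $t=1,\dots,T$, we observe the $p$-vectors
$$y_t(s_i)=a(s_i)\,b\,x_t+\sigma(s_i)z_t(s_i).\tag{1}$$
Here $a$ is the spatial loading function, $b\in\mathbb R^p$ is the variable loading, $x=(x_1,\dots,x_T)^\top$ is the factor path, and the last term is the nugget effect. We treat $b$ and $x$ as unknown parameters. Random factors are covered by Corollary 1.

Let $\|a\|_\kappa$ be the Hölder norm. It is the largest of the sup-norms of the derivatives of order at most $\lceil\kappa\rceil-1$ and the Hölder seminorms, with exponent $\kappa-\lceil\kappa\rceil+1$, of the highest of these derivatives. The scale of $a$ is not identified, so for fixed $\kappa>0$ and $H>1$ we use the class
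$$\mathcal F=\{a\ne0:\|a\|_\kappa\le H\|a\|_{L_2}\},\qquad \mathcal F_1=\{a\in\mathcal F:\|a\|_{L_2}=1\}.$$
For vectors or $L_2$ functions, the distance between loading spaces is
$$\mathcal D(f,f')=\Big(1-\frac{\langle f,f'\rangle^2}{\|f\|^2\|f'\|^2}\Big)^{1/2}=\min_{t\in\mathbb R}\frac{\|f-tf'\|}{\|f\|}.$$
It satisfies the triangle inequality.

Write $m=\min(p,T)$, $M=\max(p,T)$ and $\nu=\sqrt{pT}$, and define
$$\lambda^2=\|b\|^2\|x\|^2\sum_{i=1}^n\frac{a(s_i)^2}{\sigma(s_i)^2},\qquad \omega=\frac{\lambda^2}{\nu},\qquad \epsilon=\Big(1-\frac1\omega\Big)_+,\qquad I=\frac{(\lambda^2-\nu)_+^2}{\lambda^2+M}.$$
The quantity $I$ will act as the effective sample size. The minimax risk is
$$R(\lambda)=\inf_{\hat a}\ \sup\ \mathrm E\,\mathcal D^2(\hat a,a),$$
where the supremum is over $a\in\mathcal F$, $b$ and $x$ with the given $\lambda$. Estimators may be randomized.

## 3 Estimation

Let $W_i$ be the $p\times T$ matrix with columns $y_t(s_i)/\sigma(s_i)$. Let $w_a$ be the unit vector proportional to $(a(s_i)/\sigma(s_i))_{i\le n}$. With $u=b/\|b\|$, $v=x/\|x\|$ and $w^*=w_a$, model (1) becomes
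$$W_i=\lambda w_i^*\,uv^\top+Z_i,\qquad i=1,\dots,n.\tag{2}$$
For a unit vector $w\in\mathbb R^n$, put $G(w)=\sum_iw_iW_i$ and $Z(w)=\sum_iw_iZ_i$. Let $(\hat u_w,\hat v_w)$ be the leading singular pair of $G(w)$. With $\|\cdot\|$ the spectral norm, set
$$\Lambda(G)=\|G\|-\sqrt p-\sqrt T.$$

### 3.1 Estimation Near the Threshold

Let $\mathcal N$ be a finite set of unit vectors. We first retain those $w\in\mathcal N$ for which
$$\Lambda(G(w))\ge c_*\max_{w'\in\mathcal N}\Lambda(G(w')),$$
where $c_*\in(0,1)$ is an absolute constant fixed in Section A.4. For each $w$ we then compute the score
$$S(w)=\max_{w'\in\mathcal N,\ w'\ne\pm w}\big|\hat u_w^\top G(e_{w,w'})\hat v_w\big|,\qquad e_{w,w'}=\frac{w'-\langle w,w'\rangle w}{\mathcal D(w,w')},$$
an empty maximum being zero. The score measures the signal left in directions orthogonal to $w$. The noise in those directions is independent of $G(w)$, so no sample splitting is needed.

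The estimator $\hat w$ is the retained vector with the smallest score, and is arbitrary if none is retained. To estimate $a$, we take $\mathcal N=\{w_f\}$ with $f$ ranging over a net of $\mathcal F_1$, and report the selected $f$.

### 3.2 Estimation Away from the Threshold

Suppose $\omega\ge1+\eta$ for a fixed $\eta>0$, and set $\tau=\eta/(2+2\eta)$. With fresh standard Gaussian matrices $Z_i'$, form the two independent samples
$$W_i^{(1)}=\sqrt{1-\tau}\,W_i+\sqrt\tau\,Z_i',\qquad W_i^{(2)}=\sqrt\tau\,W_i-\sqrt{1-\tau}\,Z_i'.$$
This is the standard Gaussian splitting device. On the first sample, maximize $\|G(w_f)\|$ over a fixed finite net of $\mathcal F_1$, and keep the leading singular pair $(\hat u,\hat v)$. Then regress $\sigma(s_i)\hat u^\top W_i^{(2)}\hat v$ on a piecewise polynomial sieve by least squares.

## 4 Asymptotic Properties

The constants $c$, $C$, $m_0$ and those implicit in $\asymp$ depend only on $\kappa$ and $H$, unless stated otherwise.

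**Condition 1. Nugget effect.** The $z_t(s_i)$ are independent $N(0,I_p)$ vectors. The function $\sigma$ is known and satisfies $H^{-1}\le\sigma\le H$. It need not be smooth.

**Condition 2. Loading function.** $a\in\mathcal F$.

**Condition 3. Locations.** The $s_i$ are the cell centres of the regular $N\times N$ grid on $\mathcal S$, and $n=N^2\ge m^{1/(3\kappa+1)}$.

Theorem 1 gives the threshold and the minimax rate.

**Theorem 1.** *Assume Conditions 1–3 and $m\ge m_0$. Let $\epsilon_*=m^{-\kappa/(3\kappa+1)}$.*

*(i) If $\lambda^2\le(1+c\epsilon_*)\sqrt{pT}$, then $R(\lambda)\ge c$. The same bound holds for estimating the sampled direction $w_a$.*

*(ii) If $\lambda^2\ge(1+C\epsilon_*)\sqrt{pT}$, then*
$$R(\lambda)\asymp I^{-\kappa/(\kappa+1)}+n^{-\kappa}.\tag{3}$$
*The estimator of Section 3.1, with a net chosen according to $\lambda$, attains this rate.*

At the lower end of (ii) we have $I\asymp m\epsilon_*^2$, and hence $R(\lambda)\asymp\epsilon_*$. Multiplying $\omega-1$ by a constant therefore takes the risk from order one to order $\epsilon_*$. For Lipschitz loadings $\epsilon_*=m^{-1/4}$, and for $\kappa=2$ it is $m^{-2/7}$. For every $\kappa$ we have $\epsilon_*\gg m^{-1/3}$. There is thus a range in which $G(w_a)$ has an outlying singular value and yet $a$ cannot be estimated consistently.

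Theorem 2 shows that the exhaustive search is unnecessary away from the threshold.

**Theorem 2.** *Fix $\eta>0$ and let the constants depend also on $\eta$. Assume Conditions 1–3, $m\ge m_0$ and $\lambda^2\ge(1+\eta)\sqrt{pT}$. The estimator of Section 3.2, with sieve size chosen according to $\lambda$, attains the rate (3). It uses a bounded number of singular value decompositions and one least squares fit.*

Theorem 3 gives the threshold without smoothness, that is, for an unbalanced rank-one spiked tensor.

**Theorem 3.** *Consider (2) with independent standard Gaussian noise and arbitrary unit vectors $w^*,u,v$. Let $n\to\infty$ with $n=o(m)$, and put $\epsilon_n=\{n\log(m/n)/m\}^{1/3}$. There are absolute constants $c,C$ such that, eventually, the minimax value of $\mathrm E\,\mathcal D^2(\hat w,w^*)$ is at least $c$ if $\omega\le1+c\epsilon_n$, and at most $C\epsilon_n$ if $\omega\ge1+C\epsilon_n$.*

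Corollary 1 transfers Theorem 1 to random factors. Let $\theta=\|b\|^2\sum_ia(s_i)^2/\sigma(s_i)^2$ be given.

**Corollary 1.** *Assume Conditions 1–3, let $m\to\infty$, and let $x$ be random and independent of the nugget.*

*(i) Suppose $T^{-1}\|x\|^2=1+O_p(T^{-1/2})$ and $\theta T\ge(1+C\epsilon_*)\sqrt{pT}$. Then the estimator of Section 3.1 satisfies $\mathcal D^2(\hat a,a)=O_p(I^{-\kappa/(\kappa+1)}+n^{-\kappa})$, with $I$ evaluated at $\lambda^2=\theta T$.*

*(ii) Suppose $x_t$ is a stationary Gaussian AR(1) process with mean zero, variance one and coefficient $\phi$. Then the lower bounds of Theorem 1, evaluated at $\lambda^2=\theta T(1+|\phi|)/(1-|\phi|)$, hold up to a factor $1/2$.*

In the parametrization of Chen, Yao and Chen, $\theta\asymp n^{1-\delta}p^{1-\gamma}$ with $\delta,\gamma\in[0,1]$. For a fixed AR(1) factor, consistent estimation is possible when $n^{2-2\delta}p^{1-2\gamma}T$ exceeds a large constant. It is impossible when this quantity is below a small constant. In the first case
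$$I^{-1}\asymp n^{\delta-1}p^{\gamma-1}T^{-1}+n^{2\delta-2}p^{2\gamma-1}T^{-2}.$$

Three questions are not settled here. For fixed $\phi\ne0$, the corollary locates the threshold only up to the factor $(1+|\phi|)/(1-|\phi|)$. The upper bounds do not cover several factors or an unknown nugget covariance. Finally, we do not know whether the threshold of Theorem 1, with its second term, can be reached in polynomial time.

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Baik, J. and Lee, J. O. (2017). Free energy of bipartite spherical Sherrington–Kirkpatrick model. arXiv:1711.06364.

Barbier, J., Macris, N. and Miolane, L. (2017). The layered structure of tensor estimation and its mutual information. *Allerton Conference*.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

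Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Bloemendal, A. and Virág, B. (2013). Limits of spiked random matrices I. *Probab. Theory Related Fields* 156.

Chen, E. Y., Xia, D., Cai, C. and Fan, J. (2020). Semiparametric tensor factor analysis by iteratively projected SVD. arXiv:2007.02404.

Chen, E. Y., Yun, X., Chen, R. and Yao, Q. (2020). Modeling multivariate spatial-temporal data with latent low-dimensional dynamics. arXiv:2002.01305.

Chen, Y., Yao, Q. and Chen, R. (2017). Multivariate spatial-temporal prediction on latent low-dimensional functional structure with non-stationarity. arXiv:1710.06351.

Collins-Woodfin, E. and Le, H. G. (2023). Free energy of the bipartite spherical SK model at critical temperature. arXiv:2308.15460.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.

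Feldman, M. J. (2021). Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.

Han, R., Shi, P. and Zhang, A. R. (2021). Guaranteed functional tensor singular value decomposition. arXiv:2108.04201.

Jagannath, A., Lopatto, P. and Miolane, L. (2018). Statistical thresholds for tensor PCA. arXiv:1812.03403.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Perry, A., Wein, A. S. and Bandeira, A. S. (2016). Statistical limits of spiked tensor models. arXiv:1612.07728.

Seddik, M. E. A., Guillaud, M. and Couillet, R. (2021). When random tensors meet random matrices. arXiv:2112.12348.

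Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

## Appendix A: Proofs

Model (2) is invariant under transposition, so in Sections A.1–A.4 we take the matrices to be $m\times M$. Constants in the lemmas and propositions are absolute.

Put $\ell=\lambda^2$, $g=\epsilon\sqrt I$ and $\sigma_+=\sqrt m+\sqrt M$. The quantities $\epsilon,I,g$ are nondecreasing in $\omega$. For $\omega>1$ the definitions give
$$I=\frac{\ell^2\epsilon^2}{\ell+M}\ge\frac{m\epsilon^2}2;\qquad I\le4m\epsilon^2\ \text{ and }\ \omega^2-1\le6\epsilon\quad\text{if }\omega\le2.\tag{4}$$
If primes refer to a second signal strength and $K\ge1$, then
$$\omega'-1\le K(\omega-1)\quad\Longrightarrow\quad\epsilon'\le K\epsilon,\quad I'\le K^2I,\quad g'\le K^2g.\tag{5}$$
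Let $h(s)=\max(m^{1/4}s^{3/2},s^2)$. Using the first term for $\omega\le2$ and the second for $\omega\ge2$, we get
$$h(tg)\ge t^2\epsilon I/2,\qquad0<t\le1.\tag{6}$$

### A.1 The largest singular value

**Lemma 1.** *Let $G=\lambda uv^\top+Z$, with $Z$ standard Gaussian.*

*(a) If $m\epsilon^3\ge32$, then $\mathrm P\{\Lambda(G)\le g/16\}\le e^{-c\epsilon I}$.*

*(b) For all $\lambda\ge0$ and $s>0$, $\mathrm P\{\Lambda(G)>C_0g+s\}\le Cm\,e^{-ch(s)}$.*

*Proof.* Rotate $u$ and $v$ to the first coordinate vectors. Apply Householder reflections alternately on the right and on the left, starting with the first row. This shows that $\|G\|$ has the law of $\|B\|$, where $B$ is $m\times m$ lower bidiagonal with independent entries
$$B_{11}=\alpha_1,\qquad B_{k+1,k}=\beta_k\sim\chi_{m-k},\qquad B_{k+1,k+1}=\alpha_{k+1}\sim\chi_{M-k}.$$
Here $\alpha_1^2$ is noncentral $\chi^2_M$ with mean $M+\ell$. Each entry is a 1-Lipschitz function of its own Gaussian vector, so it is 1-sub-Gaussian about its mean and has variance at most one. Also
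$$\|By\|^2=\alpha_1^2y_1^2+\sum_{k=1}^{m-1}(\beta_ky_k+\alpha_{k+1}y_{k+1})^2.$$

(a) Take $y_k=\varrho^{k-1}$ with $\varrho=1/\omega$, and let $V=(1-\varrho^2)^{-1}$. Since $\varrho^{2m}\le1/2$,
$$1/(4\epsilon)\le\|y\|^2\le V\le1/\epsilon.$$
The variance bound gives $\mathrm E\beta_k\,\mathrm E\alpha_{k+1}\ge\nu\{1-(k+1)/m\}$. Hence
$$\mathrm E\|By\|^2-M\|y\|^2\ge\ell+\sum_{k=1}^{m-1}\varrho^{2k-2}\Big\{m-2k+2\varrho\nu\Big(1-\frac{k+1}m\Big)\Big\}.$$
The summand is negative for $k\ge m$, so we may extend the sum to infinity. As $\sum_kk\varrho^{2k-2}=V^2$, the right side is at least
$$\ell+(m+2\varrho\nu)V-6V^2\nu/m=V\{m+2\nu+\ell\epsilon^2-6V\nu/m\}.$$
Here $6V\nu/m\le\ell\epsilon^2/4$. Thus $U=\|By\|/\|y\|$ satisfies $\mathrm EU^2\ge\sigma_+^2+3\ell\epsilon^2/4$.

The squared Lipschitz constant of $U$ in the underlying Gaussian variables is at most $2/\|y\|^2\le8\epsilon$. So $\operatorname{Var}U\le8\epsilon\le\ell\epsilon^2/4$, and $(\mathrm EU)^2\ge\sigma_+^2+\ell\epsilon^2/2$. Since $\sigma_+^2\le4M$, this gives $\mathrm EU\ge\sigma_++g/8$. By Gaussian concentration, $\mathrm P(U\le\sigma_++g/16)\le e^{-cg^2/\epsilon}=e^{-c\epsilon I}$.

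(b) The inequality $\|B\|\le\max_k\alpha_k+\max_k\beta_k$ gives
$$\mathrm P\{\Lambda(G)>\ell/\sqrt{\ell+M}+s\}\le2me^{-s^2/8}.\tag{7}$$
If $\omega\ge2$, both $\ell/\sqrt{\ell+M}$ and $\sqrt m$ are at most $Cg$, and we apply (7) with $s+\sqrt m$ in place of $s$. If $\omega\le2$, then $\ell/\sqrt{\ell+M}\le2\sqrt m$, and (7) covers $s\ge4\sqrt m$.

It remains to treat $\omega\le2$ and $s\le4\sqrt m$. We show that for $0<t\le1$,
$$\mathrm P\big[\Lambda(G)>C\sqrt m\{(\omega-1)_+^2+t^2\}\big]\le Cm\,e^{-cmt^3}.\tag{8}$$
Taking $t^2=cs/\sqrt m$ and using (4) then finishes the proof.

The norm of a nonnegative matrix increases with its entries. We may therefore take $\beta_k\sim\chi_m$ and $\alpha_{k+1}\sim\chi_M$ for $1\le k\le m$, adding one row and setting $y_k=0$ for $k>m$. Let $\nu\zeta_0$, $\nu\zeta_k$ and $\nu\zeta_k'$ be the centred versions of $\alpha_1^2$, $\beta_k(\alpha_{k+1}+\beta_k)$ and $\alpha_{k+1}(\alpha_{k+1}+\beta_k)$.

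Each of these three variables is a constant, plus a linear form in the centred entries with coefficients $O(\sqrt M)$, plus a quadratic form with bounded coefficients. Hence each $\zeta$ satisfies $\mathrm Ee^{z\zeta}\le e^{Cz^2/m}$ for $|z|\le cm$.

Set $\zeta_k=\zeta_k'=0$ for $k>m$, and cut the positive integers into blocks of length $\lceil1/t\rceil$. By Chernoff's bound with $z=\pm cmt^2$ and a union bound, the following hold outside an event of probability $Cme^{-cmt^3}$:

- $|\zeta_0|\le t$;
- every initial partial sum of $\zeta_k$ or $\zeta_k'$ within a block is at most $t$ in absolute value;
- $\alpha_{k+1}\beta_k\ge\nu/2$ for all $k\le m$ (this uses the lower tails of the $\chi$ variables).

Let $\|y\|=1$ and $\Delta^2=\sum_{k\ge1}(y_k-y_{k+1})^2$. The identity
$$(\beta y+\alpha y')^2=\beta(\alpha+\beta)y^2+\alpha(\alpha+\beta)y'^2-\alpha\beta(y-y')^2$$
gives
$$\frac{\|By\|^2-\sigma_+^2}{\nu}\le(\omega-1+t)y_1^2+\sum_{k\ge1}\zeta_ky_k^2+\sum_{k\ge1}\zeta_k'y_{k+1}^2-\frac{\Delta^2}2.$$
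The total variation of the sequence $(y_k^2)$ is at most $2\Delta$. In particular $y_1^2\le2\Delta$.

By Abel summation, a block contributes to either sum at most $t$ times the last value of $y^2$ plus $t$ times its variation in the block. The last value is at most the block mean plus the variation. So each sum is at most $t^2+4t\Delta$. Maximizing over $\Delta$ yields
$$\|B\|^2-\sigma_+^2\le C\nu\{(\omega-1)_+^2+t^2\}.$$
Dividing by $2\sigma_+$ gives (8). ∎

### A.2 Likelihood ratios

Now let $u$ and $v$ be independent and uniform on their spheres. Write $\mathrm P_\lambda$ for the law of $\lambda uv^\top+Z$. Its density relative to $\mathrm P_0$ is
$$L_\lambda(G)=\mathrm E_{u,v}\exp(\lambda u^\top Gv-\ell/2).$$
Put $F(\lambda)=\mathrm E_\lambda\log L_\lambda$ and $\mathcal E=\{G:\Lambda(G)\le(C_0+1)g\}$.

For an independent copy $(\tilde u,\tilde v)$, let $q_u=\langle u,\tilde u\rangle$ and $q_v=\langle v,\tilde v\rangle$. Their odd moments vanish. Their even moments are at most those of $N(0,1/m)$ and $N(0,1/M)$ respectively.

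**Lemma 2.** *Suppose $m\ge3$ and $m\epsilon^3\ge C_1\log m$, with $C_1$ large enough.*

*(a) If $\omega\le2$, then $\mathrm P_\lambda(\mathcal E^c)\le1/m$ and $\mathrm E_0[L_\lambda^2\mathbf 1_{\mathcal E}]\le e^{Cm\epsilon^3}$.*

*(b) $F(\lambda)\le C\epsilon I$.*

*Proof.* (a) The first claim follows from Lemma 1(b), (6) and (4). For the second, a Gaussian shift gives
$$\mathrm E_0[L_\lambda^2\mathbf 1_{\mathcal E}]=\mathrm E\big[e^{\ell q_uq_v}\,\mathrm P_Z\{\lambda(uv^\top+\tilde u\tilde v^\top)+Z\in\mathcal E\}\big].$$
The region $q_uq_v<0$ contributes at most one. Elsewhere, write
$$uv^\top+\tilde u\tilde v^\top=\tfrac12(u+\tilde u)(v+\tilde v)^\top+\tfrac12(u-\tilde u)(v-\tilde v)^\top.$$
The two terms have orthogonal row spaces and orthogonal column spaces. So the largest squared singular value of the shift is $\ell(1+|q_u|)(1+|q_v|)\ge\nu(1+q)$, where $q=|q_u|$.

The probability $\mathrm P\{\operatorname{diag}(d_1,d_2,0,\dots)+Z\in\mathcal E\}$ is log-concave in $(d_1,d_2)$, because $\mathcal E$ is convex. It is even in each argument, and hence nonincreasing in $|d_1|$ and $|d_2|$. The probability above is therefore at most the one for a single spike with $\omega'=1+q$.

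For that spike $\epsilon'\ge q/2$. By (4), if $q\ge K\epsilon$ with $K$ a large constant, then $g'/16\ge(C_0+1)g$ and $m\epsilon'^3\ge32$. Lemma 1(a) then bounds the probability by $e^{-cmq^3}$. Let $\psi(q)=e^{-cmq^3}$ for $q\ge K\epsilon$, and $\psi(q)=1$ otherwise.

Averaging $e^{\ell q_uq_v}$ over $q_v$ gives at most $e^{m\omega^2q^2/2}$. The density of $q$ is proportional to $(1-q^2)^{(m-3)/2}$ and is at most $C\sqrt m\,e^{-mq^2/2}$. Therefore
$$\mathrm E_0[L_\lambda^2\mathbf 1_{\mathcal E}]\le1+C\sqrt m\sup_{0\le q\le1}e^{3m\epsilon q^2}\psi(q)\le e^{Cm\epsilon^3}.$$

(b) In all cases $\mathrm E_0L_\lambda^2=\mathrm Ee^{\ell q_uq_v}\le e^{\ell^2/(2M)}$. If $\omega\le2$, apply Jensen's inequality separately on $\mathcal E$ and $\mathcal E^c$. This gives
$$F(\lambda)\le\log2+Cm\epsilon^3+2m\,\mathrm P_\lambda(\mathcal E^c)\le C\epsilon I.$$
If $\omega\ge2$, Jensen's inequality gives $F\le\ell^2/(2M)$, and convexity of the Kullback–Leibler divergence gives $F\le\ell/2$. Hence $F\le\ell^2/(\ell+M)\le8\epsilon I$. ∎

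Let $Q_w$ be the law of the data (2) when $w^*=w$ and $u,v$ are uniform. Its density relative to pure noise is $L_\lambda(G(w))$, and $Q_w=Q_{-w}$.

**Lemma 3.** *Under the assumptions of Lemma 2, $\mathrm{KL}(Q_w\|Q_{w'})\le CI\,\mathcal D^2(w,w')$.*

*Proof.* Assume $\rho=\langle w,w'\rangle\ge0$. The function $f(s)=\mathrm E\log L_\lambda(suv^\top+Z)$ is convex, and the divergence equals $f(\lambda)-f(\rho\lambda)$. Moreover $f(\lambda)\ge0$, and
$$f(s)=F(s)-\mathrm{KL}(\mathrm P_s\|\mathrm P_\lambda)\le F(s).$$
Comparing slopes on the two sides of $\lambda$ gives
$$f(\lambda)-f(\rho\lambda)\le\frac{1-\rho}\epsilon\,F((1+\epsilon)\lambda).$$
The strength $(1+\epsilon)\lambda$ satisfies (5) with $K=4$. Lemma 2(b) bounds the right side by $CI(1-\rho)\le CI(1-\rho^2)$. ∎

**Proposition 1.** *Under the assumptions of Lemma 2(a), let $w^*$ have any prior $\pi$, independent of $u,v$. Let $D$ be the distance $\mathcal D$ between two independent draws from $\pi$. For every estimator $\hat w$ and every $r>0$,*
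$$\mathrm P\{\mathcal D(\hat w,w^*)\le r\}\le\frac1m+\Big\{\sqrt2\,\mathrm E[D^{-1};D\le2r]+e^{Cm\epsilon^3}\,\mathrm P(D^2<12\epsilon)\Big\}^{1/2}.$$

*Proof.* Put $\tilde L_w=L_\lambda(G(w))\mathbf 1\{G(w)\in\mathcal E\}$. By Lemma 2(a), the left side is at most
$$\frac1m+\mathrm E_0\int\mathbf 1\{\mathcal D(\hat w,w)\le r\}\tilde L_w\,\pi(dw).$$
By Cauchy–Schwarz and the triangle inequality, the square of the last term is at most
$$\iint\mathbf 1\{\mathcal D(w,w')\le2r\}\,\mathrm E_0[\tilde L_w\tilde L_{w'}]\,\pi(dw)\pi(dw').$$
Lemma 2(a) and Cauchy–Schwarz give $\mathrm E_0[\tilde L_w\tilde L_{w'}]\le e^{Cm\epsilon^3}$ for every pair.

Suppose now that $D^2\ge12\epsilon$, and let $\rho=\langle w,w'\rangle$. By (4), $1-\omega^2\rho^2\ge D^2-6\epsilon\ge D^2/2$. Dropping the truncation and using the moment bounds,
$$\mathrm E_0[\tilde L_w\tilde L_{w'}]\le\mathrm Ee^{\ell\rho q_uq_v}\le\sum_{j\ge0}\binom{2j}j\Big(\frac{\omega\rho}2\Big)^{2j}=(1-\omega^2\rho^2)^{-1/2}\le\frac{\sqrt2}D.\qquad∎$$

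### A.3 Lower bounds in Theorem 1

Write $\|f\|_n^2=n^{-1}\sum_if(s_i)^2/\sigma(s_i)^2$. A *bump* on a square is a rescaled copy of a fixed smooth function with values in $[0,1]$. It is supported in the interior of the square and equals one on the concentric square of half the side.

Divide $\mathcal S$ into four quarters and leave the first empty. Put bumps $\varphi_1,\varphi_2$ on the next two. Divide the last into $k^2$ squares with bumps $\psi_j$, where $1\le k\le N/8$. For $\xi\in[0,1]^2$ and $\varsigma\in\{0,1\}^{k^2}$, define
$$a_{\xi,\varsigma}=1+c_0\Big(\xi_1\varphi_1+\xi_2\varphi_2+k^{-\kappa}\sum_j\varsigma_j\psi_j\Big).$$
These functions are at least one and have Hölder norm at most $1+Cc_0$. They therefore lie in $\mathcal F$ when $c_0$ is small.

Any two members $a,a'$ equal one on the first quarter. In either $\|\cdot\|_{L_2}$ or $\|\cdot\|_n$, this gives $|1-t|\le C\|a-ta'\|$, and hence $\|a-a'\|\le C\|a-ta'\|$ for every $t$. Also $\|\psi_j\|^2\asymp k^{-2}$ in both norms. With $d_H$ the Hamming distance, it follows that
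$$\mathcal D^2(a,a')\asymp\mathcal D^2(w_a,w_{a'})\asymp|\xi-\xi'|^2+k^{-2\kappa-2}d_H(\varsigma,\varsigma').\tag{9}$$
Replacing an estimator by the nearest member of the family, or of a closed subfamily containing the truth, at most doubles its error. So we may assume it takes values there.

*Part (i).* Take $k=\lfloor m^{1/(6\kappa+2)}/8\rfloor$, which Condition 3 permits. Then $k^{-2\kappa}\ge\epsilon_*$ and $k^2\asymp m\epsilon_*^3$. Draw $\xi$ and $\varsigma$ uniformly, and first suppose $\epsilon=c'\epsilon_*$.

If $c'$ is small, then by (9) the event $D^2<12\epsilon$ forces $d_H<k^2/4$. By Hoeffding's inequality this has probability at most $e^{-k^2/8}$. For small $c'$ the factor $e^{Cm\epsilon^3}$ in Proposition 1 is at most $e^{k^2/16}$. Since $\xi$ is two-dimensional, (9) also gives
$$\mathrm E[D^{-1};D\le2r]\le C\,\mathrm E\big[|\xi-\xi'|^{-1};|\xi-\xi'|\le Cr\big]\le Cr.$$
For $m\ge m_0$ we have $m\epsilon^3\ge C_1\log m$ and $\omega\le2$, so Proposition 1 applies. For a small constant $r$ it gives $\mathrm P\{\mathcal D(\hat w,w_a)\le r\}\le1/2$. By (9), both risks are bounded below by a constant.

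The map $W_i\mapsto tW_i+\sqrt{1-t^2}\,Z_i'$ reduces the strength from $\lambda$ to $t\lambda$. Hence the Bayes risk is nonincreasing in $\lambda$, and the bound extends to all $\omega\le1+c'\epsilon_*$.

*Part (ii).* Compare $a=1$ with $a'=1+c_0N^{-\kappa}\sum_j\tilde\psi_j$. Here the $\tilde\psi_j$ are bumps on the squares in the last quarter whose corners are four neighbouring locations. The two functions agree at every location, and $\mathcal D^2(a,a')\asymp n^{-\kappa}$ by the argument for (9). Thus $R(\lambda)\ge cn^{-\kappa}$.

Next let $k=\lceil KI^{1/(2\kappa+2)}\rceil$, with $K$ a large constant. Note that $I\ge1$ by (4). If $k>N/8$, then $n^{-\kappa}\ge cI^{-\kappa/(\kappa+1)}$ and we are done.

Otherwise fix $\xi=0$. By Lemma 3 and (9), laws that differ in one coordinate of $\varsigma$ have divergence at most $CIk^{-2\kappa-2}\le1$. By Pinsker's inequality and Assouad's argument (Tsybakov, 2009, Section 2.7), the expected Hamming error under the uniform prior is at least $ck^2$. By (9), the risk is at least $ck^{-2\kappa}\ge cI^{-\kappa/(\kappa+1)}$. ∎

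### A.4 Upper bounds

**Proposition 2.** *In (2), let $w^*$ be any unit vector and put $r=\min_{w\in\mathcal N}\mathcal D(w,w^*)$. Suppose*
$$r^2\le\epsilon/2,\qquad m\epsilon^3\ge256,\qquad\epsilon I\ge C_2\log(m|\mathcal N|),\tag{10}$$
*with $C_2$ large enough. Then the estimator of Section 3.1 satisfies*
$$\mathrm E\,\mathcal D^2(\hat w,w^*)\le C\{r^2+I^{-1}\log(2|\mathcal N|)\}.$$

*Proof.* The signs of the candidates do not affect the procedure, so assume $\rho_w=\langle w,w^*\rangle\ge0$ for all $w\in\mathcal N$. Let $w_0$ attain $r$. Put $G_s(w)=suv^\top+Z(w)$, so that $G(w)=G_{\lambda\rho_w}(w)$. Put also
$$s_w=\min(\lambda\rho_w,\sqrt\nu),\qquad C_3=16C_0+1,\qquad c_*=1/(64C_3).$$

*Step 1: a good event.* Consider the inequalities
$$\Lambda(G(w_0))\ge g/64,\qquad\Lambda\big(G_{(1+\epsilon)\lambda\rho_{w_0}}(w_0)\big)\le C_3g,$$
$$\Lambda(G(w))\le C_3g,\qquad\Lambda(G_{s_w}(w))\le c_*g/128\qquad\text{for all }w\in\mathcal N.$$
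The spike of $G(w_0)$ has $\omega_0-1=\omega(\epsilon-r^2)\ge(\omega-1)/2$. So Lemma 1(a) and (5) with $K=2$ control the first inequality. Lemma 1(b), (6) and (5) with $K=4$ control the others. For the last one, note that a spike of strength at most $\sqrt\nu$ has $g=0$ in Lemma 1(b).

By (10) and $m\epsilon\ge1$, the probability that any of them fails is at most
$$Cm|\mathcal N|e^{-c\epsilon I}\le m^{-1}e^{-c\epsilon I/2}\le C/I.$$
From now on assume that they all hold. Then $w_0$ is retained, and every retained $w$ has $\Lambda(G(w))\ge c_*g/64$.

*Step 2: overlaps.* Let $\mu_w=\lambda\langle u,\hat u_w\rangle\langle v,\hat v_w\rangle$. Evaluating $G_s(w)$ at $(\hat u_w,\hat v_w)$ gives, for every $s$,
$$\|G_s(w)\|\ge\|G(w)\|+(s/\lambda-\rho_w)\mu_w.$$
Take $s=s_w$, for which $0\le\rho_w-s_w/\lambda\le1-\omega^{-1/2}\le\epsilon$. This yields
$$\mu_w\ge c_*\sqrt I/128\qquad\text{for every retained }w.\tag{11}$$
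Taking instead $w=w_0$ and $s=(1+\epsilon)\lambda\rho_{w_0}$, and using $\rho_{w_0}\ge1/2$, yields $\mu_{w_0}\le2C_3\sqrt I$.

*Step 3: scores.* For a unit vector $e\perp w$,
$$\hat u_w^\top G(e)\hat v_w=\mu_w\langle w^*,e\rangle+\hat u_w^\top Z(e)\hat v_w.$$
Unconditionally, the last term is standard normal, because $Z(e)$ is independent of $G(w)$. Let $\Xi$ be its largest absolute value over the at most $|\mathcal N|^2$ pairs used in the scores. Then $\mathrm E\Xi^2\le C\log(2|\mathcal N|)$.

For $e\perp w_0$ we have $|\langle w^*,e\rangle|\le r$, so $S(w_0)\le2C_3\sqrt I\,r+\Xi$. Let $d=\mathcal D(\hat w,w_0)$. If $d>0$, the direction $e=e_{\hat w,w_0}$ has $\langle w_0,e\rangle=d$, and hence $\langle w^*,e\rangle\ge d/2-r$. By (11),
$$c\sqrt I\,(d/2-r)-\Xi\le S(\hat w)\le S(w_0).$$
Therefore $\mathcal D(\hat w,w^*)\le d+r\le C(r+\Xi/\sqrt I)$. Square this, take expectations, and use $\mathcal D\le1$ off the good event. ∎

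To pass from locations to functions we use the inequality
$$\|f\|_{L_2}\le C(\|f\|_n+n^{-\kappa/2}\|f\|_\kappa).\tag{12}$$
To prove it, cover $\mathcal S$, with bounded overlap, by squares of $j\times j$ grid cells, where $j=\lceil\kappa\rceil$. On each square, $f$ is uniformly within $Cn^{-\kappa/2}\|f\|_\kappa$ of a polynomial of degree less than $j$. Such a polynomial is determined by its values at the $j^2$ locations. Its discrete and continuous norms on the square are therefore equivalent, and summing over squares gives (12).

For large $n$, (12) gives $\|f\|_n\asymp1$ on $\mathcal F_1$. For $a,f\in\mathcal F_1$, the minimizer $t$ of $\|a-tf\|_n$ is then bounded. Applying (12) to $a-tf$, we obtain the second of the bounds
$$\mathcal D(w_a,w_f)\le C\|a-f\|_\infty,\qquad\mathcal D(a,f)\le C\{\mathcal D(w_a,w_f)+n^{-\kappa/2}\}.\tag{13}$$
The first follows by taking $t=1$ in the definition of $\mathcal D$.

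*Proof of the upper bound in Theorem 1(ii).* Let $r_0^2=I^{-\kappa/(\kappa+1)}$. A Hölder ball on $[0,1]^2$ has sup-norm entropy at most $Cr^{-2/\kappa}$ at radius $r$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By (13), there is a net of $\mathcal F_1$ with $r\le r_0$ and $\log|\mathcal N|\le CIr_0^2$.

By (4),
$$\epsilon/r_0^2\ge\tfrac12(\epsilon/\epsilon_*)^{(3\kappa+1)/(\kappa+1)},\qquad\epsilon I\ge m\epsilon^3/2.$$
So (10) holds when $\epsilon/\epsilon_*$ and $m$ exceed suitable constants. Proposition 2 and (13) bound the risk by $C(r_0^2+n^{-\kappa})$. The conditions in (10) are monotone in $\lambda$, so the same estimator and bound remain valid at every larger signal strength. ∎

*Proof of Theorem 2.* We have $\tau\le\epsilon/2$. The first sample therefore has $\omega_1-1\ge(\omega-1)/2$, and (5) gives $\epsilon_1\ge\tau$ and $I_1\ge I/4$. Choose a net with $r^2\le\tau/2$. Its size is bounded, and (10) holds for the first sample when $m\ge m_0$.

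On the good event of Proposition 2, which fails with probability at most $C/I$, the maximizer is retained. So (11) applies to it. Normalize $a\in\mathcal F_1$. Conditionally on the first sample,
$$\sigma(s_i)\hat u^\top W_i^{(2)}\hat v=A\,a(s_i)+\sigma(s_i)z_i,$$
where the $z_i$ are independent standard normal and $nA^2\ge cI$ on the good event.

Fit polynomials of degree less than $\lceil\kappa\rceil$ on $k^2$ equal squares, with $k=\lfloor\min(I^{1/(2\kappa+2)},N/K)\rfloor$. For a large constant $K$, the discrete and continuous norms are uniformly equivalent on this sieve. Taylor approximation and the variance of a projection of rank $O(k^2)$ give
$$\mathrm E\|\hat a-Aa\|_{L_2}^2\le C(A^2k^{-2\kappa}+k^2/n).$$
Since $\mathcal D(\hat a,a)\le\|\hat a/A-a\|_{L_2}$, the risk is at most $C(k^{-2\kappa}+k^2/I)$. This is bounded by a constant times the right side of (3). ∎

### A.5 Unstructured loadings and random factors

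*Proof of Theorem 3.* We have $\epsilon_n\to0$, and $m\epsilon_n^3=n\log(m/n)$ is of larger order than $\log m$.

For the upper bound, take a $\sqrt{\epsilon_n}$-net of the sphere. Eventually it can be chosen with
$$\log|\mathcal N|\le n\log(3/\sqrt{\epsilon_n})\le m\epsilon_n^3.$$
By (4), condition (10) holds when $\epsilon/\epsilon_n$ exceeds a large constant. Proposition 2 bounds the risk by $C\epsilon_n$.

For the lower bound, let $\pi$ be uniform and $\epsilon=c\epsilon_n$. The variable $D^2$ has the Beta$((n-1)/2,1/2)$ law, which stochastically dominates Beta$((n-1)/2,1)$. Hence $\mathrm P(D\le t)\le t^{n-1}$, and $\mathrm E[D^{-1};D\le1/2]\to0$.

Eventually $12\epsilon\le(n/m)^{1/4}$, so $\mathrm P(D^2<12\epsilon)\le e^{-m\epsilon_n^3/16}$. For small $c$, Proposition 1 gives $\mathrm P\{\mathcal D(\hat w,w^*)\le1/4\}\to0$. Smaller signal strengths follow by adding noise, as in Section A.3. ∎

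*Proof of Corollary 1.* (i) Put $\omega=\theta T/\nu$ and choose the net for the value $\omega_0=(1+\omega)/2$. Since $T^{-1/2}=o(\epsilon_*)$, the realized value $\omega\|x\|^2/T$ exceeds $\omega_0$ with probability tending to one. Apply the upper bound of Theorem 1 conditionally on $x$. By (5), the value of $I$ at $\omega_0$ is at least a quarter of its value at $\omega$.

(ii) Let $\bar\gamma=(1+|\phi|)/(1-|\phi|)$. The covariance matrix $\Gamma$ of $x$ satisfies $\Gamma\preceq\bar\gamma I_T$. With $P=(\Gamma/\bar\gamma)^{1/2}$, the map
$$W_i\mapsto W_iP+Z_i'(I_T-P^2)^{1/2}$$
turns data with $x\sim N(0,\bar\gamma I_T)$ into data with the AR(1) factor. It therefore suffices to bound the Bayes risk in the former experiment.

Reveal $\|x\|$ in that experiment. The direction $v$ remains uniform, and with probability at least $1/2$ we have $\lambda^2\le\bar\gamma\theta T$. On this event the Bayes lower bounds of Section A.3 apply, because they are preserved when $\lambda$ decreases. ∎
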